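\documentclass[draftcls, onecolumn, 11pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\norm}[1]{\Vert#1\Vert}

\begin{document}
\title{Exact Cyclic Coordinate Descent For Symmetric Nonnegative Matrix Factorization: A Sharp Rank Threshold For Stationary Convergence}
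\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact cyclic coordinate descent is a standard method for symmetric nonnegative matrix factorization (SNMF), but it has remained unknown whether its limit points are stationary. We show that for nonnegative similarity matrices this is guaranteed if and only if the factorization rank is at most two. At every higher rank there is a positive definite, completely positive matrix for which the method can have no stationary limit point, although every subproblem it meets has a unique solution. When negative similarities are allowed, the method fails at rank one on an open set of initial points. Moreover, for one fixed matrix it is undecidable whether a run converges to the global minimizer or stays away from stationarity forever. As a consequence, no computable function bounds the speedup obtained by randomly permuting the coordinates.
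\end{abstract}
\begin{IEEEkeywords}
Symmetric nonnegative matrix factorization, block coordinate descent, stationary convergence, Powell's example, random permutation.
\end{IEEEkeywords}

\section{Introduction}
Many clustering methods see the data only through pairwise similarities. Symmetric nonnegative matrix factorization (SNMF) turns these similarities into nonnegative cluster memberships \cite{Kuang2012}. Given a symmetric $\bM\in\mathbb{R}^{n\times n}$ and a rank $r$, it seeks an $n\times r$ solution of
\begin{equation}\label{eq:snmf}
\min_{\bX\geq 0}F(\bX)\triangleq\norm{\bM-\bX\bX^T}^2.
\end{equation}
Usually $\bM\ge0$. Often $\bM$ is even \emph{completely positive}, i.e., $\bM=\bZ\bZ^T$ for a nonnegative data matrix $\bZ$. Negative entries occur in semi-supervised clustering \cite{Shi2016}. Problem \eqref{eq:snmf} is strongly NP-hard already for $r=2$ and completely positive $\bM$ \cite{Vandaele2026}, so the basic requirement on an algorithm is that its limit points be stationary.

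The exact cyclic block coordinate descent (BCD) algorithm of Vandaele et al.\ \cite{Gill2015} minimizes $F$ over one entry at a time, column after column. It has no parameters and is fast in practice. Its authors prove that the limit is stationary \emph{if} the whole sequence converges, and report that it always converged in their experiments. The classical theorem \cite[Prop.~2.7.1]{Bertsekas} does not apply, because a scalar subproblem can have two solutions. Shi et al.\ \cite{Shi2016} stressed this lack of a guarantee and gave two remedies: minimize a convex upper bound, as in \cite{Razav2013}, or permute the entries randomly in each sweep. They also raised the question of what permutation provably gains over the cyclic rule. Later convergence results, such as \cite{Lu2017,Zhu2018}, concern splitting methods and leave the original algorithm untouched.

The reason for doubt is Powell's construction \cite{Powell1973} of differentiable functions on which cyclic BCD circles six vertices of a cube. Those functions were designed for the purpose, and we know of no earlier polynomial on which the method has non-stationary limit points. In the smooth convex examples of Bolte and Pauwels \cite{Bolte2020}, it is convergence of the sequence that fails. As to the order of the updates, cyclic BCD can be slower than its randomized and permuted versions by a factor of order $n^2$ on convex quadratics \cite{SunYe,LeeWright}.

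This paper settles the convergence question for SNMF, with three results.
\begin{itemize}
\item For $\bM\geq0$ and $r\le2$, every limit point is stationary, for every cyclic order and every way of breaking ties (Theorem \ref{thm:two}).
\item For every $r\geq3$, the algorithm of \cite{Gill2015} can have no stationary limit point, even when $\bM$ is positive definite and completely positive and no tie ever occurs (Theorem \ref{thm:three}). For signed $\bM$, the same happens at $r=1$ on an open set of initial points (Theorem \ref{thm:open}).
\item For one fixed signed $\bM$, it is undecidable whether cyclic BCD ever meets the usual stopping test. On the runs that do converge to the global minimizer, the number of sweeps has no computable bound. Permuted BCD meets the test in a bounded expected number of sweeps from the same initial points (Theorem \ref{thm:halt} and Corollary \ref{cor:pr}).
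\end{itemize}

Our cycles use Powell's six-vertex pattern. The simulation of machines by piecewise linear networks goes back to \cite{Siegelmann,Blondel}, and the use of decreasing scales to make a symmetric network compute in one direction appears in \cite{Orponen}. Boche, Pohl and Poor \cite{Boche2025} showed that Gauss--Seidel iterations can converge non-effectively on specially constructed computable functions. In our result the objective is a rational quartic of the form \eqref{eq:snmf}, and the undecidable property is stationarity at a fixed tolerance.

Section II treats $r\le2$ and Section III treats $r\ge3$. Section IV gives the attracting cycle for signed matrices, Section V compares the cyclic and permuted rules, and Section VI concludes.

\emph{Notations}: $\norm{\cdot}$ is the Euclidean or Frobenius norm, $\norm{\cdot}_\infty$ is the largest absolute entry, and $[\cdot]_+$ is the entrywise positive part. $\bJ$ is an all-ones matrix and $\oplus$ is the block diagonal sum. A \emph{sweep} updates each entry once, and a \emph{pass} updates one column. As in \cite{Shi2016}, $\gap(\bX)\triangleq\norm{\bX-[\bX-\nabla F(\bX)]_+}_\infty$, which vanishes exactly at stationary points. Arithmetic is exact.

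\section{Cyclic BCD For SNMF Of Rank At Most Two}
\subsection{The scalar subproblem}
Let $\bx$ be the $j$-th column of $\bX$ and let $\bR\triangleq\bM-\sum_{k\neq j}\bX_{:k}\bX_{:k}^T$. As a function of $t=x_i$, the objective is a constant plus $4\phi(t)$, where
\begin{equation}\label{eq:phi}
\phi(t)=\frac{t^4}{4}+\frac{\alpha t^2}{2}+\beta t,\qquad
\alpha=\sum_{l\ne i}x_l^2-R_{ii},\qquad \beta=-\sum_{l\ne i}R_{il}x_l .
\end{equation}
BCD replaces $x_i$ by a minimizer of $\phi$ over $t\ge0$. If the new value is positive, the updated column satisfies
\begin{equation}\label{eq:stat}
\phi'(x_i)=\norm{\bx}^2x_i-(\bR\bx)_i=0.
\end{equation}

\begin{lemma}\label{lem:scalar}
The minimizers of $\phi$ over $t\geq0$ have the following properties.
\begin{itemize}
\item[(a)] If $a>0$, $\phi'(a)=0$ and $3a^2+2\alpha>0$, then $a$ is the unique minimizer. For nearby $(\alpha,\beta)$ the minimizer remains unique and is analytic in $(\alpha,\beta)$.
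\item[(b)] If there are two minimizers, they are $0$ and some $a>0$, and $(\alpha,\beta)=(-\frac32a^2,\frac12a^3)$.
\item[(c)] Let $(\alpha,\beta)=(-\frac32+\delta_\alpha,\frac12+\delta_\beta)$ with $\delta=|\delta_\alpha|+|\delta_\beta|$ small. Then $\phi$ has an analytic local minimizer $a$ with
\begin{equation}\label{eq:theta}
a=1-\tfrac23(\delta_\alpha+\delta_\beta)+O(\delta^2),\qquad
\phi(a)=\theta+O(\delta^2),\qquad \theta\triangleq\tfrac12\delta_\alpha+\delta_\beta .
\end{equation}
The unique minimizer is $a$ if $\phi(a)<0$, and it is $0$ if $\phi(a)>0$.
\item[(d)] If $\alpha>0$, the minimizer is unique and satisfies $t=[-\beta]_+/(\alpha+t^2)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
If $\phi'(a)=0$, then
$$4\big(\phi(t)-\phi(a)\big)=(t-a)^2(t^2+2at+3a^2+2\alpha).$$
For $a>0$ the last factor is strictly increasing on $t\ge0$. This gives (b) and the uniqueness in (a). Analyticity follows from $\phi''(a)=3a^2+\alpha>0$. In (c), every minimizer lies near $0$, where $\phi'>0$, or near $1$, where $\phi''$ is close to $\frac32$. Taylor expansion gives \eqref{eq:theta}. In (d), $\phi$ is strictly convex.
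\end{IEEEproof}

\subsection{The convergence result}
Ties can occur at rank two. The next proof shows that they cannot move the iterates in the limit.

\begin{theorem}\label{thm:two}
Let $\bM\geq0$ and $r\le2$. Run exact BCD from any $\bX^0\geq0$, in any fixed cyclic order of the entries, with ties broken arbitrarily. Then every limit point minimizes $F$ in each entry separately, and is therefore stationary.
\end{theorem}
\begin{IEEEproof}
Let $\bX(k)$ be the matrix after $k$ entry updates. This sequence is bounded because $F$ is coercive. Suppose $\bX(k_\nu)\to\bar\bX$. After passing to a diagonal subsequence, $k_\nu$ is constant modulo $nr$ and $\bX(k_\nu+k)\to\bY(k)$ for every $k\in\mathbb{Z}$. By continuity, $\bY(k)$ is a two-sided run of cyclic BCD on which $F$ is constant. It suffices to show that $\bY(k)$ is constant.

Call an update that changes $\bY(k)$ a \emph{jump}. At a jump, both the old and the new value minimize $\phi$. By Lemma \ref{lem:scalar}(b) they are $0$ and some $a>0$, in either order, and $\beta>0$. For $r=1$ this is impossible, since $\bM\ge0$ gives $\beta\le0$.

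Let $r=2$. Suppose that entry $i$ of column $\bx$ jumps, and let $\by$ be the other column. Then
$$\sum_{l\neq i}(y_iy_l-M_{il})x_l=\tfrac12a^3,\qquad \sum_{l\ne i}x_l^2+a^2=M_{ii}-y_i^2-\tfrac12a^2 .$$
Two facts follow:
\begin{itemize}
\item[(i)] an entry can jump only while the other entry of its row is positive;
\item[(ii)] just before and just after a jump in row $i$, the jumping column has squared norm less than $M_{ii}$.
\end{itemize}
Among all jumps choose one with the largest $M_{ii}$, and keep the notation $i,\bx,\by,a$ for it. By (ii), a column that jumps at least once has squared norm less than $M_{ii}$ \emph{at all times}.

The updates of $x_i$ and $y_i$ alternate. Consider the two updates of $y_i$ adjacent to the chosen jump. At one of them $x_i=0$, and at the other $x_i=a$. By (i), $y_i$ is positive at the chosen jump and does not change at the update with $x_i=0$. At that update, \eqref{eq:stat} reads
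\begin{equation}\label{eq:mate}
\norm{\by}^2y_i=(\bM\by)_i\geq M_{ii}y_i .
\end{equation}
Hence $\norm{\by}^2\ge M_{ii}$, so $\by$ never jumps and is constant. At the update with $x_i=a$, \eqref{eq:stat} reads
$$\norm{\by}^2y_i+(\bx^T\by)a=(\bM\by)_i .$$
With \eqref{eq:mate} this forces $\bx^T\by=0$, whereas $\bx^T\by\geq ay_i>0$. So there is no jump.
\end{IEEEproof}

\begin{remark}
If $\bM$ has zero diagonal, then $\alpha\geq0$ and Lemma \ref{lem:scalar}(b) excludes jumps at every rank. The conclusion thus holds for all $r$ on graphs without self-loops.
\end{remark}

\section{Cyclic BCD For SNMF Of Rank At Least Three}
We now take $r=3$ and the column-by-column order of \cite{Gill2015}. Number the columns $\bx^0,\bx^1,\bx^2,\ldots$ in the order in which they are produced, the first three being the initial ones. Pass $t\ge3$ turns $\bx^{t-3}$ into $\bx^t$ while $\bx^{t-1}$ and $\bx^{t-2}$ are fixed.

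If the columns alternate between two vectors, every pass sees one copy of each. All passes then face the same residual $\bR$, which can have negative entries although $\bM\geq0$. We first use this to build a cycle of exact ties, and then find a run without ties that approaches it.

\subsection{The matrix and its cycle}
There are eleven rows, labeled and ordered as
$$u,\ z_1,\ v,\ b_1,\ldots,b_6,\ z_2,\ z_3 .$$
We call $z_1,z_2,z_3$ \emph{switches} and the other rows \emph{anchors}. Let $c$ be a large integer, and put
$$h=1+4/c^2,\qquad \bm\gamma_u=\tfrac14(4,5,1)^T,\qquad \bm\gamma_v=\tfrac14(4,3,7)^T .$$
Define reference columns $\bar\bx^t$ with value $c$ in rows $u,v$ and value $1$ in every row $b_j$. Their switches are $(1,0,1)$ for even $t$ and $(0,1,0)$ for odd $t$. Table \ref{tab:M} defines the symmetric matrix $\bM$. It also lists the common residual
$$\bP\triangleq\bM-\bar\bx^0(\bar\bx^0)^T-\bar\bx^1(\bar\bx^1)^T .$$
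For $c\geq6$, $\bM$ is entrywise positive, positive definite and completely positive; see Appendix A.

\begin{table}[h]
\centering
\caption{The matrix $\bM$ and the residual $\bP$ ($\delta_{jk}$ is the Kronecker delta)}\label{tab:M}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
entry & $\bM$ & $\bP$\\ \hline
$(u,u)$ & $3c^2+12+\frac54h$ & $c^2+12+\frac54h$\\
$(v,v)$ & $3c^2+12+\frac74h$ & $c^2+12+\frac74h$\\
$(u,v)$ & $3c^2$ & $c^2$\\
$(u,b_j)$, $(v,b_j)$ & $c$ & $-c$\\
$(b_j,b_k)$ & $\frac23c^2+18\delta_{jk}$ & $\frac23c^2-2+18\delta_{jk}$\\
$(l,z_i)$, $l\in\{u,v\}$ & $c(2-h\gamma_{li})$ & $c(1-h\gamma_{li})$\\
$(b_j,z_i)$ & $2$ & $1$\\
$(z_i,z_i)$ & $2c^2+\frac{19}2$ & $2c^2+\frac{17}2$\\
$(z_1,z_2)$, $(z_2,z_3)$ & $\frac32$ & $\frac32$\\
$(z_1,z_3)$ & $\frac52$ & $\frac32$\\ \hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:ref}
For large $c$, the columns $\bar\bx^t$ form a run of exact BCD. Every anchor update satisfies the hypotheses of Lemma \ref{lem:scalar}(a), and every switch update has $(\alpha,\beta)=(-\frac32,\frac12)$.
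\end{lemma}
\begin{IEEEproof}
Within a pass the switches go through $101,001,011,010$ or through $010,110,100,101$. Let $\bx$ have the reference anchors and switches $\bz\in\{0,1\}^3$. Then $\norm{\bx}^2=2c^2+6+\norm{\bz}^2$. By Table \ref{tab:M}, the entries of $\norm{\bx}^2\bx-\bP\bx$ in rows $u$, $v$ and $b_j$ are
$$ch\big(\bm\gamma_u^T\bz-\tfrac54\big),\qquad ch\big(\bm\gamma_v^T\bz-\tfrac74\big),\qquad 0 .$$
Row $u$ is updated at $101$ or $010$, and row $v$ at $001$ or $110$. So \eqref{eq:stat} holds at each anchor update. Also $3a^2+2\alpha>0$ there: in rows $u,v$ we have $a=c$ and $\alpha=O(1)$, and in row $b_j$ we have $\alpha=\frac43c^2+O(1)$.

When a switch is updated, exactly one other switch equals $1$. Since $\gamma_{ui}+\gamma_{vi}=2$,
$$\alpha=2c^2+7-\big(2c^2+\tfrac{17}{2}\big)=-\tfrac32,\qquad
\beta=-c^2(2-2h)-6-\tfrac32=\tfrac12 .$$
Both $0$ and $1$ are therefore minimizers.
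\end{IEEEproof}

\subsection{The linearized iteration}
Near this cycle, define the \emph{forced iteration} as follows. Anchors are minimized exactly. A switch that the reference run turns off is set to $0$, and a switch that it turns on is set to the value $a$ in \eqref{eq:theta}. The forced iteration is analytic in the deviations $\bd^t=\bx^t-\bar\bx^t$, where $\bd^t$ vanishes off the support of $\bar\bx^t$. It agrees with BCD, and meets no tie, when $\phi(a)<0$ at each turn-on and $\phi(a)>0$ at each turn-off.

\begin{lemma}\label{lem:mode}
For all large $c$, the linearization of the forced iteration has a solution with $\bd^{t+2}=\rho^{-2}\bd^t$ for some $\rho>1$, along which the first-order term $\theta$ of $\phi(a)$ is negative at every turn-on and positive at every turn-off.
\end{lemma}
\begin{IEEEproof}
Consider the update of row $i$ in pass $t$. Let $\hat\bx$ and $\hat\bd$ be the reference column and its deviation just after this update. Thus a hat selects entries from time $t$ up to row $i$, and from time $t-3$ afterwards. If $\hat x_i>0$, linearizing \eqref{eq:stat} gives
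\begin{equation}\label{eq:lin}
\norm{\hat\bx}^2\hat d_i+2\hat x_i\,\hat\bx^T\hat\bd-(\bP\hat\bd)_i
+\sum_{k=1}^2\Big[(\hat\bx^T\bar\bx^{t-k})\,d_i^{t-k}+\bar x_i^{t-k}\,\hat\bx^T\bd^{t-k}\Big]=0 .
\end{equation}
If $i$ is a switch, let $t'\in\{t-1,t-2\}$ index the fixed column in which it is on. Linearizing \eqref{eq:phi}, now with the $i$-th entries of $\hat\bx$ and $\hat\bd$ replaced by zero, gives
\begin{equation}\label{eq:lintheta}
\theta=\hat\bx^T\hat\bd-(\bP\hat\bd)_i+(1+\hat\bx^T\bar\bx^{t'})\,d_i^{t'}+\hat\bx^T\bd^{t'} .
\end{equation}

\emph{Step 1: the limit $c\to\infty$.} Write $d_l=\nu_l/c$ in rows $u,v$, write $d_l=\nu_l$ in rows $b_j$, and write $d_l=\nu_l/c^2$ in the switches. Put
$$B=\sum_{j}\nu_{b_j},\qquad N=\nu_u+\nu_v+B,\qquad E=\gamma_{ui}\hat\nu_u+\gamma_{vi}\hat\nu_v ,$$
where $E$ refers to the update of $z_i$. Divide \eqref{eq:lin} by $c^2$ in rows $b_j$ and by $c$ in rows $u,v$. The coefficients are then analytic in $1/c$, and at $1/c=0$ the equations become
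\begin{align}
3(\nu_l^t+\nu_l^{t-1}+\nu_l^{t-2})-\hat B&=0, && l=b_1,\ldots,b_6,\label{eq:limb}\\
2(\nu_l^t+\nu_l^{t-1}+\nu_l^{t-2})+\hat N+2\hat B+N^{t-1}+N^{t-2}&=0, && l=u,v,\label{eq:limu}\\
2\nu_l^{t-2}+N^{t-2}+\hat N+E&=0, && l\text{ a switch turned on}.\label{eq:limz}
\end{align}
Likewise \eqref{eq:lintheta} tends to $\theta=2\nu_i^{t'}+N^{t'}+E$. A switch turned on in pass $t$ is turned off, in another column, in pass $t-1$, and both updates have $t'=t-2$. So \eqref{eq:limz} gives
\begin{equation}\label{eq:margins}
\theta^{t}_{\rm on}=-\hat N^t,\qquad \theta_{\rm off}^{t-1}=E^{t-1}-E^t-\hat N^t .
\end{equation}

\emph{Step 2: a solution of the limit equations.} Try $\nu_l^t=\rho^{-t}\nu_l$ on the anchors. Set $S=1+\rho+\rho^2$ and $K=\rho+\rho^2+3\rho^3$. Then \eqref{eq:limb} and \eqref{eq:limu} read
\begin{equation}\label{eq:anch}
\begin{split}
&3S\nu_{b_j}-\sum_{k\le j}\nu_{b_k}-\rho^3\sum_{k>j}\nu_{b_k}=0,\qquad j=1,\ldots,6,\\
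&3S\nu_u+\rho S\nu_v+KB=0,\qquad S\nu_u+3S\nu_v+KB=0 .
\end{split}
\end{equation}
A $6\times6$ matrix with $x$ on the diagonal, $p$ above it and $q\neq p$ below it has determinant $[p(x-q)^6-q(x-p)^6]/(p-q)$. Using $\rho^3-1=(\rho-1)S$, the determinant of \eqref{eq:anch} is
$$\Delta(\rho)=S^7(9-\rho)\,\frac{729\rho^3-(\rho+2)^6}{\rho-1}.$$
It has a simple zero at $\rho=4$, and $\Delta(-4)\ne0$. At $\rho=4$ we have $S=21$ and $K=212$, and \eqref{eq:anch} is solved by
$$\nu_{b_j}=-\tfrac53\,2^{6-j},\qquad B=-105,\qquad \nu_u=-212,\qquad\nu_v=424 .$$
Equation \eqref{eq:limz} then determines the switch deviations. When $z_1$ is updated, every anchor except $u$ still carries the factor $\rho^3=64$. When $z_2$ or $z_3$ is updated, all anchors are new. Since $E^{t-1}=4E^t$, \eqref{eq:margins} gives the following values, each multiplied by $4^t$:
$$\begin{array}{c|rrrr}
 & \hat N^t & E^t & \theta^t_{\rm on} & \theta_{\rm off}^{t-1}\\ \hline
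z_1 & 20204 & 26924 & -20204 & 60568\\
z_2 & 107 & 53 & -107 & 52\\
z_3 & 107 & 689 & -107 & 1960
\end{array}$$
All six signs are the required ones.

\emph{Step 3: finite $c$.} The condition $\bd^{t+2}=\rho^{-2}\bd^t$ turns the scaled equations \eqref{eq:lin} into a real $19\times19$ system, analytic in $(\rho,1/c)$ near $(4,0)$. At $1/c=0$, each of the three switch unknowns occurs only in its own equation \eqref{eq:limz}. The substitution $\nu_l^t=\rho^{-t}\nu_l^++(-\rho)^{-t}\nu_l^-$ splits the sixteen anchor equations into \eqref{eq:anch} at $\rho$ and at $-\rho$. The determinant at $1/c=0$ is therefore $\Delta(\rho)\Delta(-\rho)$ times a nonvanishing factor.

Its zero at $\rho=4$ is simple, so the kernel there is one-dimensional. By the implicit function theorem, the determinant has a real zero $\rho(c)\to4$. Suitably normalized null vectors converge to the solution of Step 2, and the six strict signs persist.
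\end{IEEEproof}

\subsection{The non-convergence result}
\begin{theorem}\label{thm:three}
For every $r\geq3$ there are a rational, positive definite, completely positive matrix of order $r+8$ and an initial point with the following properties. Every subproblem met by column-by-column cyclic BCD has a unique solution, and no limit point of the iterates is stationary, even if the iterates within sweeps are included.
\end{theorem}
\begin{IEEEproof}
Let $r=3$ and fix a large $c$. Two passes of the forced iteration define an analytic map
$$\Phi:(\bd^{2k},\bd^{2k+1},\bd^{2k+2})\mapsto(\bd^{2k+2},\bd^{2k+3},\bd^{2k+4})$$
with $\Phi(\bm0)=\bm0$. By Lemma \ref{lem:mode}, its derivative at $\bm 0$ has an eigenvector $\be$ with eigenvalue $\mu=\rho^{-2}\in(0,1)$ and with the required signs. By Appendix B, $\Phi$ has an orbit $\tau\mu^k\be+o(\mu^k)$ with $\tau>0$. Along this orbit, the value $\phi(a)$ at each switch update is $\tau\mu^k(\theta+o(1))$, where $\theta$ is the corresponding nonzero constant. After finitely many terms are discarded, Lemmas \ref{lem:scalar} and \ref{lem:ref} show that the orbit is a run of BCD with unique minimizers.

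Any limit point $\bar\bX$ is one of the finitely many matrices on the reference cycle. The iterates $\bX$ that approach $\bar\bX$ have the same support as $\bar\bX$ and lie within $O(\mu^k)$ of it. If $\bar\bX$ were stationary, $\nabla F(\bar\bX)$ would vanish on that support, so $F(\bX)-F(\bar\bX)=O(\mu^{2k})$. But the next turn-on lowers $F$ by $4|\phi(a)|$, which is at least a positive constant times $\mu^k$, and $F$ never falls below $F(\bar\bX)$. Hence $\bar\bX$ is not stationary.

For $r>3$, use $\bM\oplus L^2\bI_{r-3}$ and the initial point $\bX^0\oplus L\bI_{r-3}$, where $L$ is a positive integer with $L^2>\max_iM_{ii}$. Every added zero has $\alpha>0$ and $\beta=0$. Every added entry $L$ has $\alpha=-L^2$ and $\beta=0$. These entries are unique minimizers and never move, and the first block evolves as before.
\end{IEEEproof}

\begin{remark}
Along this run the gap eventually stays above a positive constant. Since all minimizers are unique, any finite part of the run depends continuously on the initial point. Thus open sets of initial points stall for arbitrarily many sweeps, and no iteration bound in terms of $\bM$, $r$, $\norm{\bX^0}$ and the tolerance can hold. The absence of ties in a run, as observed in \cite{Gill2015}, does not protect against failure.
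\end{remark}

\section{Cyclic BCD With Signed Similarity Matrices}
With negative entries, one column suffices and the cycle can be made attracting. Take $r=1$ and nine entries in three groups $(z_g,v_g,p_g)$, with $g$ read modulo $3$. \emph{Stage} $t=1,2,\ldots$ updates $z_t,v_t,p_t$ in this order, so a sweep has three stages. Define a symmetric matrix $\bH$ by
\begin{equation}\label{eq:H}
\begin{split}
&H(z_g,z_g)=\tfrac52,\qquad H(z_g,z_{g+1})=-\tfrac12,\qquad H(p_g,p_{g+1})=\tfrac34,\\
&\big(H(v_g,z_g),H(v_g,z_{g+1}),H(v_g,z_{g+2})\big)=(-1,1,-\tfrac32),\\
&\big(H(p_g,z_g),H(p_g,z_{g+1}),H(p_g,z_{g+2})\big)=(4,-5,0),
\end{split}
\end{equation}
with all other entries zero. The entries $z_g$ will cycle, the entries $p_g$ will push them through their ties, and the entries $v_g$ will damp perturbations. Let $\bw(\tau)$ be the vector with
$$z_0=1+6\tau,\qquad z_1=1,\qquad v_0=\tau,\qquad p_2=93\tau,$$
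and zeros elsewhere.

\begin{theorem}\label{thm:open}
Let $\tau>0$ be small enough, and run cyclic BCD on $\bH$ from any $\bx\geq0$ with $\norm{\bx-\bw(\tau)}_\infty\le\tau^2$. Then all subproblems have unique solutions, the iterates approach a cycle of six points, and $\gap>5$ at every iterate. The iterates keep following this cycle, within distance $O(\tau)$, as long as every $\alpha$ in sweep $s$ is raised by at most $\tau^24^{-s}$.
\end{theorem}
\begin{IEEEproof}
In the reference cycle all $v_g$ and $p_g$ vanish. After an even stage $t$ we have $z_t=z_{t+1}=1$ and $z_{t+2}=0$. After an odd stage $t$ only $z_{t+2}$ equals $1$. By \eqref{eq:phi} and \eqref{eq:H}, the pairs $(\alpha,\beta)$ on this cycle are
$$\begin{array}{c|ccc}
 & z_t & v_t & p_t\\ \hline
t\text{ odd} & (-\frac32,\frac12) & (1,\frac32) & (1,0)\\
t\text{ even} & (-\frac32,\frac12) & (2,0) & (2,1)
\end{array}$$
Near the cycle, odd stages therefore set $v_t$ exactly to zero, and even stages do the same to $p_t$.

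Let $1+d_k$ and $\sigma_k$ be the values given to $z$ and $v$ at stage $2k$, and let $\pi_k$ be the value given to $p$ at stage $2k-1$. Stages $t\le0$ refer to the initial point. To first order, the quantities $\theta$ in \eqref{eq:theta} at stages $2k+1$ and $2k+2$ are
$$\theta_{\rm off}=\tfrac32d_k-\sigma_k+\sigma_{k-1},\qquad
\theta_{\rm on}=\tfrac32d_k+\tfrac32\sigma_k+5\pi_{k+1}-4\pi_k .$$
If the reference choices are followed and the new $\pi$ and $\sigma$ are positive, Lemma \ref{lem:scalar} gives, to first order,
$$\pi_{k+1}=\tfrac34\pi_k,\qquad d_{k+1}=-\tfrac23(\theta_{\rm on}+d_k),\qquad \sigma_{k+1}=\tfrac12(d_k-d_{k+1}).$$
Thus $\bxi_k=(d_k,\sigma_k,\pi_k)^T$ satisfies $\bxi_{k+1}=\bL\bxi_k+\bm\eta_k$ with a remainder $\bm\eta_k$, where
$$\bL=\begin{pmatrix}-\frac53&-1&\frac16\\[2pt] \frac43&\frac12&-\frac1{12}\\[2pt] 0&0&\frac34\end{pmatrix}.$$
The vector $\be=(6,1,93)^T$ is an eigenvector for $\lambda=\frac34$. The other two eigenvalues are the roots of $x^2+\frac76x+\frac12$ and have modulus $1/\sqrt2<\lambda$. Hence $\norm{\bL^k}\le C\lambda^k$ for a constant $C$. At $\bxi_k=\tau\lambda^k\be$ we have $\theta_{\rm off}\ge8\tau\lambda^k$ and $\theta_{\rm on}=-\frac{51}4\tau\lambda^k$, and the new $\pi$ and $\sigma$ are positive multiples of $\tau\lambda^k$.

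Fix a small $\varepsilon>0$, and suppose that the reference choices have been followed through stage $2k$, with $\norm{\bxi_j-\tau\lambda^j\be}\le\varepsilon\tau\lambda^j$ for $j\le k$. All second-order terms in the next two stages are $O(\tau^2\lambda^{2k})$. So are the effects of the initial perturbation. So are the changes of $\alpha$, because these stages lie in sweeps $s\geq2k/3$ and $4^{-2/3}<\lambda^2$. For small $\tau$ the signs found above persist. The reference choices are then the unique minimizers, and $\norm{\bm\eta_k}=O(\tau^2\lambda^{2k})$. It follows that
$$\norm{\bxi_{k+1}-\tau\lambda^{k+1}\be}\le C\lambda^{k+1}\norm{\bxi_0-\tau\be}+C\sum_{j\le k}\lambda^{k-j}\norm{\bm\eta_j}=O(\tau^2\lambda^{k+1})$$
uniformly in $k$, which closes the induction for small $\tau$.

Finally, $\nabla F=4(\norm{\bx}^2\bx-\bH\bx)$. At a reference point with only $z_g=1$, its entry $z_g$ is $-6$. At a reference point with $z_g=z_{g+1}=1$, its entry $p_{g+1}$ is $-16$. So $\gap>5$ near all six points.
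\end{IEEEproof}

\section{Cyclic BCD Vs. Permutation-based Randomized BCD}
We now attach to $\bH$ a block that breaks the cycle if and only if a given computation halts.

\subsection{Simulating a counter machine}
A two-counter machine has finitely many states and two counters $\kappa_1,\kappa_2\in\{0,1,2,\ldots\}$. Its \emph{case} is $e=(q,f_1,f_2)$, where $q$ is the state and $f_j=\min(\kappa_j,1)$. The case determines the next state $q^+(e)$ and increments $\Delta_j(e)\in\{-1,0,1\}$, and a zero counter is never decreased. We use the following theorem \cite[Ch.~14]{Minsky}: there is such a machine, with states $q_0\neq q_H$, for which the set $\mathcal H$ of inputs $m$ such that $q_H$ is reached from $(q_0,m,0)$ is undecidable.

We build a vector $\by$ from three layers of \emph{units}, numbered modulo $3$. Each unit has an \emph{input}, which is a linear form in the units of the previous layer. Table \ref{tab:net} lists them, using
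$$A_0=\sum_qa_q,\qquad A_1=\sum_qa_q',\qquad A_2=\sum_ea_e'',\qquad
V_e=\sum_{\tilde q\ne q}a'_{\tilde q}+t_{1,1-f_1}+t_{2,1-f_2},$$
where $e=(q,f_1,f_2)$.

\begin{table}[h]
\centering
\caption{Units and their inputs, for all states $q$, all cases $e$ and $j=1,2$}\label{tab:net}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|l|}
\hline
layer 1 & $a'_q\leftarrow a_q$,\quad $b'_j\leftarrow b_j$,\quad $t_{j,0}\leftarrow4b_j-3A_0$,\quad $t_{j,1}\leftarrow3A_0-4b_j$\\
layer 2 & $a''_e\leftarrow A_1-2V_e$,\quad $b''_{e,j}\leftarrow b_j'-2V_e$\\
layer 0 & $a_q\leftarrow\sum_{e:\,q^+(e)=q}a''_e$,\quad $b_j\leftarrow\sum_e2^{-\Delta_j(e)}b''_{e,j}$\\ \hline
\end{tabular}
\end{table}

In the \emph{ideal computation}, each unit takes the positive part of its input. Layer $0$ encodes $(q,\kappa_1,\kappa_2)$ by $a_q=1$, $a_{\tilde q}=0$ for $\tilde q\ne q$, and $b_j=2^{-\kappa_j}$. The \emph{tests} then satisfy $t_{j,f_j}\in[1,3]$ and $t_{j,1-f_j}=0$. Hence $V_e=0$ for the true case and $V_e\geq1$ for all others. Only the true case survives in layer $2$, and layer $0$ receives the next configuration.

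A symmetric matrix also sends signals backwards. To suppress them, we add to each layer $\ell$ an \emph{eraser}, whose input is $A_{\ell-1}$ minus the sum of the units of layer $\ell$. We also add two \emph{triggers} $g_1,g_2$. Define a symmetric matrix $\bW$ by putting every coefficient of every input in the two corresponding off-diagonal positions; no pair of entries receives two coefficients. In addition, set
$$W(g_1,a_{q_H})=1,\qquad W(g_1,g_2)=\Lambda .$$
All other entries are zero. The order of $\by$ is layer $1$, layer $0$, layer $2$, $g_1$, $g_2$, and each eraser is last in its layer.

Let $C_0$ be an integer that bounds both the length of $\by$ and the absolute row sums of $\bW$ with $\Lambda$ omitted. Put $D=16C_0$ and
\begin{equation}\label{eq:big}
\bM=\bH\oplus(\bW-D\bI),\qquad \bx=(\bw,\by).
\end{equation}
For input $m$, the initial point $\bx^0(m)$ has $\bw=\bw(\tau)$, with a rational $\tau$ from Theorem \ref{thm:open}. In $\by$, the entries $a_{q_0}$, $b_2$ and the eraser of layer $0$ equal $U_0$, while $b_1=2^{-m}U_0$ and the rest vanish. Here $U_0>0$ is a small rational and $\Lambda$ is a large integer, both independent of $m$.

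\begin{theorem}\label{thm:halt}
Run cyclic BCD with $r=1$ on the fixed matrix \eqref{eq:big}, starting from $\bx^0(m)$.
\begin{itemize}
\item[(a)] If $m\notin\mathcal H$, then all subproblems have unique solutions and $\gap>1$ at every iterate.
\item[(b)] If the machine first reaches $q_H$ after $T$ steps, then $\gap>1$ during the first $2T-1$ sweeps. The iterates converge to the unique global minimizer of $F$, however ties are broken.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
By Lemma \ref{lem:scalar}(d), an entry of $\by$ has the unique update
\begin{equation}\label{eq:yupdate}
y_i=\frac{[(\bW\by)_i]_+}{D+\norm{\bw}^2+\norm{\by}^2}=\vartheta\,(1-\eta)\,[(\bW\by)_i]_+,\qquad 0\le\eta\le\norm{\by}^2 .
\end{equation}
The norms are taken after the update. The factor $\vartheta=1/(D+\norm{\bw}^2)\le1/D$ is common to all entries of $\by$ in one sweep.

\emph{Step 1: simulation.} We claim that, while the triggers are zero, successive layer updates act as follows:
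$$\text{fill }1,\ \text{clear }0,\ \text{fill }2\ \big|\ \text{clear }1,\ \text{fill }0,\ \text{clear }2\ \big|\ \cdots$$
Thus two sweeps perform one machine step. Give the $k$-th filled layer the scale $U_k=\vartheta U_{k-1}\le U_0D^{-k}$, the initial layer having $k=0$. Let $\delta_k=16C_0\sum_{j<k}U_j^2$, which is at most $0.01$ for small $U_0$. We show by induction that in this layer:
\begin{itemize}
\item units with ideal value zero are zero, and the remaining tests lie in $[0.9U_k,4U_k]$;
\item every other unit equals $U_k$ times its ideal value times a factor in $[1-\delta_k,1]$;
\item the eraser lies in $[U_k/2,U_k]$.
\end{itemize}

Suppose that this layer is the only nonzero one. The layer updated next is its successor, where each entry sees exactly its input, and $\eta\le16C_0U_k^2$. An ideally positive test has input in $[0.96U_k,3U_k]$, and the opposite test has negative input. For a false case, $V_e\ge0.9U_k$, so its units receive negative inputs. All other ideally zero units have zero input. Each ideally positive unit that is not a test has a single nonzero term in its input, and that term is not a test. It therefore acquires only one more factor $1-\eta$. The new units sum to at most $4C_0U_k/D=U_k/4$, so the input of the new eraser lies in $[0.74U_k,U_k]$. This proves the three properties for $k+1$.

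The old layer is updated next. For each of its units, its own eraser contributes at most $-U_k/2$ to $(\bW\by)_i$, while the new layer contributes at most $4C_0U_{k+1}\le U_k/4$. All these units become zero. Their eraser then sees only zeros and vanishes too. The new layer is now the only nonzero one, which completes the induction.

At the start of sweep $s$ we thus have $\norm{\by}^2\le16C_0U_0^2D^{-2(s-1)}$. This is at most $\tau^24^{-s}$ for small $U_0$. The only effect of $\by$ on the updates of $\bw$ is to raise $\alpha$ by $\norm{\by}^2$. By Theorem \ref{thm:open}, $\bw$ follows its cycle and $\gap>1$. The triggers stay zero until $a_{q_H}$ becomes positive. This never happens in case (a), and happens in sweep $2T$ in case (b).

\emph{Step 2: growth after halting.} Let $L$ bound the norms of the rows of $\bM$ other than the trigger rows; it does not depend on $\Lambda$. By \eqref{eq:stat}, an update of a non-trigger entry gives $x_i\norm{\bx}^2\le L\norm{\bx}$, and so $x_i^2\le L$. These entries are therefore $O(1)$ uniformly in $\Lambda$ and $m$.

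Both triggers are positive after sweep $2T$. Suppose they stayed at most $\sqrt\Lambda/4$ forever. For large $\Lambda$, the denominator in \eqref{eq:yupdate} would be at most $\Lambda/2$, and each trigger update would give at least twice the value of the other trigger. This is impossible, so some trigger exceeds $\sqrt\Lambda/4$.

Divide the triggers by $\sqrt\Lambda$. An update computes a new value $G$ from the other value $G'$ by
$$G\big(G^2+G'^2+O(\Lambda^{-1})\big)=G'+O(\Lambda^{-1}),$$
with both error terms nonnegative. Uniformly for $G'\in[0,1]$, we get $G=\psi(G')+o(1)$ as $\Lambda\to\infty$, where $\psi(G')\ge0$ solves the equation without error terms. The inequality $G^2+G'^2\ge2GG'$ gives $\psi\le1/\sqrt2$, so the scaled triggers remain in $[0,1]$. Also $\psi(G')>G'$ on $(0,1/\sqrt2)$, and $1/\sqrt2$ is a fixed point. By Dini's theorem, the iterates of $\psi$ converge to $1/\sqrt2$ uniformly on $[\frac14,1]$. Let $\bx^\circ$ have both triggers equal to $1/\sqrt2$ and zeros elsewhere. We have shown that $\bx/\sqrt\Lambda$ enters any prescribed neighborhood of $\bx^\circ$ once $\Lambda$ is large enough, independently of $m$.

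\emph{Step 3: convergence.} Consider the scaled objective
$$f_\Lambda(\bx)=\norm{\bx}^4-2\bx^T\bM\bx/\Lambda .$$
Its coefficients tend to those of $\norm{\bx}^4-4g_1g_2$. On the nonnegative orthant this limit has minimum $-1$, attained only at $\bx^\circ$, and its Hessian there has eigenvalues $4$ and $8$. So there are a ball around $\bx^\circ$ and an $\varepsilon>0$ such that, for all large $\Lambda$, $f_\Lambda$ is strongly convex on the ball and the ball contains $\{\bx\ge0:f_\Lambda(\bx)\le-1+\varepsilon\}$.

By Step 2 the scaled iterates enter this sublevel set, and they never leave it. Strong convexity makes the steps square summable, so all limit points are coordinatewise minimizers and hence stationary. The ball contains only one stationary point, namely the global minimizer.
\end{IEEEproof}

\subsection{The benefit of random permutation}
Permutation-based randomized BCD (PR-BCD) \cite{Shi2016} draws an independent uniform order of the entries for every sweep. The upper bound below is a quantitative form of the first-block argument in \cite[Thm.~III.1]{Shi2016}.

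\begin{corollary}\label{cor:pr}
Use the matrix \eqref{eq:big} and the initial points $\bx^0(m)$, and stop after the first sweep that ends with $\gap\le1$. The expected number of sweeps of PR-BCD is bounded independently of $m$. For cyclic BCD it is undecidable whether the run stops, and no computable function of $m$ bounds the length of the runs that stop.
\end{corollary}
\begin{IEEEproof}
The points $\bx^0(m)$ lie in one compact sublevel set $\{F\le F_0\}$. Let $L\geq1$ bound the second partial derivatives of $F$ within distance $1$ of this set. Suppose $\gap>1$ at the start of a sweep. An entry attaining the gap can be moved feasibly by $1/L$ in a direction of slope at most $-1$, which lowers $F$ by at least $1/(2L)$. With probability $1/n$ this entry is updated first. Each sweep before stopping therefore lowers $F$ by at least $1/(2nL)$ in conditional expectation. Since $F\geq0$, the expected number of sweeps is at most $2nLF_0$.

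By Theorem \ref{thm:halt}, cyclic BCD stops exactly when $m\in\mathcal H$, and then takes at least $2T$ sweeps. A computable bound on the number of sweeps would bound $T$ and so decide $\mathcal H$.
\end{IEEEproof}

\section{Conclusions}
For nonnegative similarity matrices, exact cyclic BCD has guaranteed stationary convergence precisely when $r\le2$. At higher rank, positive definiteness and complete positivity do not help, so a safeguard such as those of \cite{Shi2016} is needed for any general guarantee. For signed matrices, failure occurs on an open set of initial points, and the advantage of random permutation exceeds every computable bound.

Some questions remain. The initial point in Theorem \ref{thm:three} comes from a fixed point argument, and we have not shown that infinite cycling has positive probability when $\bM\ge0$. That example also uses the column order of \cite{Gill2015}, and the undecidability result uses negative entries.

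\appendices
\section{Complete positivity of the matrix in Table \ref{tab:M}}
Let $c\geq6$. Then $m_{li}\triangleq2-h\gamma_{li}\in(0,2)$, so $\bM$ is entrywise positive. Subtract from $\bM$ the outer products of five nonnegative vectors, whose nonzero entries are as follows:
\begin{itemize}
\item for each $i=1,2,3$: the values $m_{ui},m_{vi},c$ in rows $u,v,z_i$;
\item the value $2$ in rows $u,v$ and the value $c/2$ in every row $b_j$;
\item the value $2$ in every row $b_j$ and the value $1$ in every switch.
\end{itemize}
The remainder is block diagonal. On the rows $b_j$ it is $(\frac5{12}c^2-4)\bJ+18\bI$. On the switches it is $\frac12\bJ+(1,0,1)^T(1,0,1)$ plus a positive diagonal matrix. On $\{u,v\}$, its off-diagonal entry is $3c^2-4-\sum_im_{ui}m_{vi}>0$, and diagonal entry $l$ exceeds this by more than $12-\sum_im_{li}^2>0$. Thus $\bM$ is a positive diagonal matrix plus a sum of outer products of nonnegative vectors. It is therefore positive definite and completely positive.

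\section{An orbit along a contracting eigenvector}
The following is an instance of the Lyapunov--Perron method. It needs no assumption on the other eigenvalues.
\begin{lemma}
Let $\Phi$ be $C^2$ near its fixed point $\bm0$, with derivative $\bL$ there. If $\bL\be=\mu\be$ with $0<\mu<1$, then $\Phi$ has an orbit $\bxi_k=\tau\mu^k\be+o(\mu^k)$ with $\tau>0$.
\end{lemma}
\begin{IEEEproof}
Choose $\omega\in(\mu^2,\mu)$ that is not the modulus of an eigenvalue of $\bL$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the eigenvalues of modulus below and above $\omega$. Give sequences the norm $\sup_k\omega^{-k}\norm{\bm f_k}$. The operator
$$(\mathcal G\bm f)_k=\sum_{0\le j<k}\bL^{k-1-j}\Pi_-\bm f_j-\sum_{j\geq k}\bL^{k-1-j}\Pi_+\bm f_j ,$$
with negative powers taken on the range of $\Pi_+$, is bounded. It satisfies $(\mathcal G\bm f)_{k+1}=\bL(\mathcal G\bm f)_k+\bm f_k$.

Let $Q(\bxi)=\Phi(\bxi)-\bL\bxi$, and consider the map
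$$\bm\zeta\mapsto\mathcal G\big[\big(Q(\tau\mu^k\be+\bm\zeta_k)\big)_k\big]$$
on the ball of radius $\tau$. Since $\mu^2<\omega<\mu$, its values have norm $O(\tau^2)$ and its Lipschitz constant is $O(\tau)$. For small $\tau$ it has a fixed point $\bm\zeta$, and $\bxi_k=\tau\mu^k\be+\bm\zeta_k$ is the required orbit.
\end{IEEEproof}

\end{document}
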